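\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{defin}{Definition}
\newcommand{\BD}{\mathbf{B}_{\mathbf{D}}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Analysis of the Yu--Blaschko Surrogate\\
for Non-Modular Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu and Blaschko build a convex surrogate for a non-modular loss by
applying the Lov\'asz hinge to a submodular part of the loss and slack
rescaling to the supermodular remainder. Their main theorem states that,
for non-negative supermodular losses, the result is at least as tight as
slack rescaling. We derive this theorem from two one-line inequalities,
with no auxiliary lemmas. We also prove directly that the surrogate
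generalizes the Lov\'asz hinge, is convex, and is an extension exactly
when the submodular part is non-negative. These proofs cite no outside
results and hold for every optimal decomposition. Two further claims of
the original paper are false in general: the optimal decomposition need
not be unique, and a subgradient can require exponentially many oracle
calls. We give counterexamples, and recover both claims for symmetric
losses.
\end{abstract}

\section{Introduction}

When several labels are predicted together, the cost of a set of mistakes
need not be the sum of their separate costs. Learning with such a loss
calls for a convex surrogate that stays close to it. Slack
rescaling~\cite{tsochantaridis} interpolates increasing losses, and the
Lov\'asz hinge~\cite{yu15}, which is based on the Lov\'asz
extension~\cite{lovasz}, interpolates non-negative submodular ones. Every
set function splits into a submodular and a supermodular
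part~\cite{narasimhan}. Yu and Blaschko~\cite{yu16} select a splitting by
a linear program and add the two surrogates, obtaining an operator $\BD$.

We take their main theorem to be the comparison of $\BD$ with slack
rescaling~\cite[Theorem~1]{yu16}. Its proof has three ingredients: a lemma
that identifies the splitting by propagating a strict submodular
inequality, a lemma asserting an additivity property of slack rescaling,
and a comparison of the two surrogates on modular functions, for which it
refers to~\cite{yu15}. The closest later argument that we know is due to
Blaschko~\cite{blaschko}. He removes a modular part by definition, and
compares the resulting surrogate with slack rescaling one affine piece at
a time, by expanding and regrouping a double sum. To obtain the theorem
about $\BD$ in this way, one still needs the first lemma of~\cite{yu16}.

Our proof keeps the modular function used in both papers, the use of
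subadditivity in~\cite{yu16}, and the piecewise comparison
of~\cite{blaschko}. The simplification is to compare individual terms in
place of sums. One decomposition is best on every set at once, which
settles the linear program. The slack factor of a set is at most each of
its coordinates, which settles the comparison.

Section~\ref{sec:losses} fixes notation. Section~\ref{sec:surrogate}
recalls the construction and proves Theorems~1--4 of~\cite{yu16} at full
strength and under the same numbers. It also determines exactly when the
comparison holds for other losses. The two remaining claims about the
construction cannot be proved as stated. Section~\ref{sec:unique} refutes
uniqueness of the decomposition~\cite[Proposition~5]{yu16}, and
Section~\ref{sec:cost} refutes polynomial time subgradient
computation~\cite[Theorem~5]{yu16}.

\section{Losses as set functions}\label{sec:losses}

Let $V=\{1,\dots,p\}$ and fix a ground truth $y\in\{-1,+1\}^p$. We
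identify a labeling $\tilde y$ with its set of mistakes
$A=\{j:\tilde y_j\neq y_j\}$, and a loss $\Delta(y,\tilde y)$ with a set
function $l(A)$. All set functions vanish at $\emptyset$. A vector of
scores $h\in\mathbb{R}^p$ is described by the coordinates $u_j=1-h_jy_j$.
In these coordinates, the factor used in slack rescaling is
\begin{equation}\label{eq:sigma}
\sigma_A(u):=1+\langle h,\tilde y\rangle-\langle h,y\rangle
=1-2\sum_{j\in A}(1-u_j).
\end{equation}

\subsection{Preliminaries}

We write $l(j)$ for $l(\{j\})$, $A+j$ for $A\cup\{j\}$, and $t_+$ for
$\max(t,0)$. The indicator vector of $A$ is $\one_A$, and $[\,\cdot\,]$ is
the indicator of a statement.

\begin{defin}
A set function $f$ is submodular if it has diminishing returns:
$f(A+j)-f(A)\le f(B+j)-f(B)$ whenever $B\subseteq A$ and $j\notin A$. It
is supermodular if $-f$ is submodular. We write $\mathcal{S}$ for the
submodular functions and $\mathcal{G}_+$ for the non-negative supermodular
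functions.
\end{defin}

Taking $B=\emptyset$ shows that every $g\in\mathcal{G}_+$ is increasing.
Adding the elements of $A$ one at a time, it also shows that
\begin{equation}\label{eq:subadd}
f(A)\le\sum_{j\in A}f(j)\qquad\text{for } f\in\mathcal{S},
\end{equation}
with the reverse inequality for supermodular functions. Since it suffices
to check diminishing returns when $|A\setminus B|=1$, a function $f$ is
submodular iff
\[
\partial_{ij}f(A):=f(A+i+j)+f(A)-f(A+i)-f(A+j)\le0
\]
for all $A$ and all distinct $i,j\notin A$.

\begin{defin}
A function $F$ is an extension of $l$ if $F(\one_A)=l(A)$ for all
$A\subseteq V$. The convex closure $\bC l$ is the pointwise supremum of
the convex functions $F$ on $[0,1]^p$ with $F(\one_A)\le l(A)$ for all
$A\subseteq V$.
\end{defin}

\section{A direct analysis of the surrogate}\label{sec:surrogate}

\subsection{Canonical decompositions}

\begin{defin}[\cite{yu16}]
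A pair $(f,g)$ is a decomposition of $l$ if $l=f+g$ with
$f\in\mathcal{S}$ and $g\in\mathcal{G}_+$. It is canonical if, among all
decompositions, it minimizes $\sum_{A\subseteq V}g(A)$, or equivalently
maximizes $\sum_{A\subseteq V}f(A)$.
\end{defin}

A canonical decomposition exists for every $l$. Indeed, $g(A)=K|A|^2$ has
$\partial_{ij}g=2K$, so it gives a decomposition for large $K$
(cf.~\cite{narasimhan}). The feasible $g$ form a closed subset of the
non-negative orthant, on which the sum has compact sublevel sets.

In~\cite{yu16} the canonical $g$ is denoted $\mathbf{D}l$. We do not
assume that it is unique: in the rest of this section, $(f,g)$ is
\emph{any} canonical decomposition of $l$.

\subsection{Definition of the operators}

\begin{defin}[\cite{tsochantaridis,yu15,yu16}]
For an ordering $\pi$ of $V$, let $P_j=\{\pi_1,\dots,\pi_j\}$, with
$P_0=\emptyset$. Slack rescaling, the Lov\'asz hinge, and the
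Yu--Blaschko surrogate are respectively
\begin{align}
\bS g(u)&=\max_{A\subseteq V}\ g(A)\,\sigma_A(u),\label{eq:S}\\
\bL f(u)&=\Big(\max_\pi\sum_{j=1}^p
u_{\pi_j}\big(f(P_j)-f(P_{j-1})\big)\Big)_+,\label{eq:L}\\
\BD l&=\bL f+\bS g.
\end{align}
\end{defin}

\subsection{Properties of the surrogate}

We begin with the main theorem. Its last sentence uses
Theorems~\ref{th:convex} and~\ref{th:ext}, whose proofs do not depend on
it.

\begin{theorem}\label{th:main}
If $l\in\mathcal{G}_+$, then $\bS l\le\BD l\le\bC l$ on $[0,1]^p$.
\end{theorem}

\begin{proof}
Let $m(A)=\sum_{j\in A}l(j)$. By~\eqref{eq:subadd} and $f\le l$,
\begin{equation}\label{eq:first}
f(A)\le\sum_{j\in A}f(j)\le m(A).
\end{equation}
But $(m,l-m)$ is itself a decomposition, since $l\ge m$
by~\eqref{eq:subadd} for $-l$. As $f$ has the largest sum, $f=m$. Hence
$\bL f(u)=\sum_{j\in V}l(j)u_j$ on the cube. There we also have
$\sigma_A(u)\le1-(1-u_j)=u_j$ for every $j\in A$, so
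\begin{equation}\label{eq:second}
l(A)\sigma_A(u)=\sum_{j\in A}l(j)\sigma_A(u)+g(A)\sigma_A(u)
\le\bL f(u)+\bS g(u).
\end{equation}
Maximizing over $A$ gives $\bS l\le\BD l$. Finally $f\ge0$, so $\BD l$ is
a convex extension of $l$ and is therefore at most $\bC l$.
\end{proof}

\begin{theorem}\label{th:sub}
If $l\in\mathcal{S}$, then $\BD l=\bL l$.
\end{theorem}

\begin{proof}
The pair $(l,0)$ is a decomposition, so minimality and $g\ge0$ force
$g=0$.
\end{proof}

\begin{theorem}\label{th:convex}
For every $l$, the function $\BD l$ is convex and piecewise linear.
\end{theorem}

\begin{proof}
Both~\eqref{eq:S} and~\eqref{eq:L} are maxima of finitely many affine
functions of $u$, and hence of $h$.
\end{proof}

\begin{theorem}\label{th:ext}
For every $l$ and every $C\subseteq V$, we have $\bS g(\one_C)=g(C)$ and
$\bL f(\one_C)=f(C)_+$. Consequently, $\BD l$ is an extension of $l$ iff
$f\ge0$.
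\end{theorem}

\begin{proof}
Let $u=\one_C$. Then $\sigma_A(u)$ is $1$ for $A\subseteq C$ and
non-positive otherwise. As $g$ is non-negative and increasing,
$\bS g(u)=g(C)$. For every ordering $\pi$,
\[
u_{\pi_j}\big(f(P_j)-f(P_{j-1})\big)\le f(P_j\cap C)-f(P_{j-1}\cap C).
\]
This is diminishing returns if $\pi_j\in C$, and both sides vanish
otherwise. The right-hand sides sum to $f(C)$, and equality holds
throughout when $\pi$ lists $C$ first.
\end{proof}

This completes the proofs of Theorems~1--4 of~\cite{yu16}. The original
proof of Theorem~\ref{th:main} passes through the identity
$\bS g=\bS l-\bS f$ \cite[Lemma~2]{yu16}, which we did not need and which
can fail. For $p=2$, $l(1)=1$, $l(2)=0$, $l(V)=2$ and $u=(1,\frac34)$, one
finds $\bS l(u)=\bS f(u)=1$ but $\bS g(u)=\frac12$.

The bound $\sigma_A(u)\le u_j$ also shows how far the comparison extends
beyond supermodular losses.

\begin{pro}\label{pro:sharp}
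Let $l\ge0$. Then $\BD l\ge\bS l$ on $[0,1]^p$ iff $f$ is increasing or
$f\le0$.
\end{pro}

\begin{proof}
If $f$ is increasing, an ordering that lists $A$ first gives
$\bL f(u)\ge f(A)\sigma_A(u)$, and we add $\bS g(u)\ge g(A)\sigma_A(u)$.
If $f\le0$, then $0\le l\le g$, so
$l(A)\sigma_A(u)\le(g(A)\sigma_A(u))_+\le\bS g(u)\le\BD l(u)$.

Conversely, suppose $\BD l\ge\bS l$. Fix $A$ and take
$u=\frac12(\one_A+\one_V)$. Then $\sigma_E(u)=1-|E\setminus A|$ for all
$E$, so $\bS g(u)=g(A)$ and $\bS l(u)\ge l(A)$. By convexity and
Theorem~\ref{th:ext},
\[
f(A)\le\bL f(u)\le\tfrac12\big(f(A)_++f(V)_+\big).
\]
Thus $f(A)\le f(V)_+$ for all $A$. If $f(V)\le0$, then $f\le0$. Otherwise
$f(V)-f(V\setminus\{j\})\ge0$ for all $j$, and diminishing returns makes
$f$ increasing.
\end{proof}

\section{A loss with two canonical decompositions}\label{sec:unique}

In this section we show that the surrogate can depend on the choice of
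decomposition, even for an increasing loss. The example is the subset 0-1
loss with an extra penalty when the first two labels are both wrong. We
abbreviate $\{1,2,3\}$ to $123$, and similarly for other sets.

\begin{pro}\label{pro:nonunique}
Let $p=4$ and $l(A)=[A\ne\emptyset]+[12\subseteq A]$. Then
\[
g_1(A)=[12\subseteq A]\qquad\text{and}\qquad
g_2(A)=[123\subseteq A]+[124\subseteq A]
\]
both give canonical decompositions of $l$, and the resulting surrogates
differ.
\end{pro}

\begin{proof}
The increments of $A\mapsto[T\subseteq A]$ increase with $A$, so
$g_1,g_2\in\mathcal{G}_+$. The function $f_1=l-g_1$ equals $1$ on all
non-empty sets. So does $f_2=l-g_2$, except that $f_2(12)=2$ and
$f_2(V)=0$. For either function and distinct $i,j\notin A$,
\[
f_r(A)+f_r(A+i+j)\le2\le f_r(A+i)+f_r(A+j).
\]
Indeed, if one set on the left is $12$, then the other is $\emptyset$ or
$V$, while neither set on the right is $\emptyset$ or $V$. Both pairs are
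therefore decompositions, and $\sum_Ag_1(A)=\sum_Ag_2(A)=4$.

Now let $(f,g)$ be any decomposition. For $k\in\{3,4\}$ we have
$\partial_{12}g(k)\ge\partial_{12}l(k)=1$. As $g$ is non-negative and
increasing,
\[
g(12k)\ge1+g(1k)+g(2k)-g(k)\ge1.
\]
Supermodularity gives $g(12)+g(V)\ge g(123)+g(124)\ge2$. Hence
$\sum_Ag(A)\ge4$, and both pairs are canonical. By
Proposition~\ref{pro:sharp}, the first surrogate dominates $\bS l$ on the
cube and the second does not.
\end{proof}

The uniqueness argument in~\cite{yu16} assumes that a vector with
non-positive sum has no positive entry. Here $g_2-g_1$ has sum zero and
entries of both signs. Uniqueness does hold in the following cases, which
show in particular that four elements are needed for a counterexample. A
loss is \emph{symmetric} if it depends only on $|A|$.

\begin{pro}\label{pro:unique}
The canonical decomposition is unique if
$l\in\mathcal{S}\cup\mathcal{G}_+$, if $l$ is symmetric, or if $p\le3$.
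When $l$ is symmetric, so are both components.
\end{pro}

\begin{proof}
The first case was shown in the proofs of Theorems~\ref{th:main}
and~\ref{th:sub}. In general, by~\eqref{eq:subadd}, the pair $(l-g,g)$ is
a decomposition iff
\begin{equation}\label{eq:local}
g(j)\ge0\quad\text{and}\quad
\partial_{ij}g(A)\ge\big(\partial_{ij}l(A)\big)_+
\quad\text{for all } i,j,A.
\end{equation}
If $l$ is symmetric, recursion on $|A|$ defines a symmetric $g_0$ with
equality throughout~\eqref{eq:local}. For any other solution $g$, the
difference $g-g_0$ is supermodular and non-negative on singletons. Thus
$g\ge g_0$, and $g_0$ is the only minimizer.

Finally, a minimizer always vanishes on singletons, because subtracting
$\sum_{j\in A}g(j)$ from $g(A)$ preserves~\eqref{eq:local}. For $p\le3$,
the remaining constraints bound the value on each pair below by a
constant. They bound the value on the triple, if there is one, below by
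increasing functions of the values on pairs. There is again a pointwise
least solution.
\end{proof}

Brandenburg, Grillo and Hertrich~\cite{brandenburg} prove related
uniqueness results for a different notion of minimality, based on the
number of linear pieces. They too describe decompositions through local
curvature, as in~\eqref{eq:local}.

\section{Subgradient computation}\label{sec:cost}

Theorem~5 of~\cite{yu16} asserts that oracles for $f$ and $g$ suffice to
compute a subgradient of $\BD l$ in polynomial time.
Blaschko~\cite{blaschko} later observed that the objective
in~\eqref{eq:S} need not be supermodular, and Choi, Meshi and
Srebro~\cite{choi} proved lower bounds for slack rescaling under a
different oracle. We refute the assertion by the standard device of hiding
a set in a symmetric function (see, e.g.,~\cite{jensen,svitkina}).
Subgradients in $h$ and in $u$ differ only in the signs of their
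coordinates.

\begin{pro}\label{pro:hard}
For $p\ge4$, a deterministic algorithm that computes a subgradient of
$\BD l$ from value oracles for $f$ and $g$ needs at least
$\binom{p}{\lfloor p/2\rfloor}$ queries in the worst case, even for
$l\in\mathcal{G}_+$. The problem is also NP-hard for explicitly given $f$
and $g$ that can be evaluated in polynomial time.
\end{pro}

\begin{proof}
Let $\mathcal{R}$ be a family of $k$-element subsets of $V$, with $k\ge2$,
and put
\[
l(A)=2(|A|-k)_++[A\in\mathcal{R}].
\]
The second difference $\partial_{ij}$ of the first term at $A$ is
$2[\,|A|=k-1\,]$, and that of the second term is at least
$-2[\,|A|=k-1\,]$. So $l\in\mathcal{G}_+$. As $l$ vanishes on singletons,
the proof of Theorem~\ref{th:main} gives $f=0$ and $g=l$.

Let every coordinate of $u^*$ equal $2k/(2k+1)$. Then
$\sigma_A(u^*)=1-2|A|/(2k+1)$ is positive for $|A|\le k$ and negative for
$|A|>k$. If $\mathcal{R}$ is empty, $\BD l$ vanishes near $u^*$, and its
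only subgradient there is $0$. Otherwise $\BD l(u^*)>0=\BD l(0)$, so $0$
is not a subgradient at $u^*$. Any subgradient at $u^*$ thus reveals
whether $\mathcal{R}$ is empty.

When $\mathcal{R}$ is empty, the algorithm must query every $k$-element
set $R$, since no other query distinguishes this instance from
$\mathcal{R}=\{R\}$. Taking $k=\lfloor p/2\rfloor$ proves the first claim.
For the second, let $\mathcal{R}$ be the family of $k$-cliques of a graph
on $V$. Then $l$ can be evaluated in polynomial time, while deciding
whether a graph has a $k$-clique is NP-complete~\cite{karp}.
\end{proof}

The polynomial time claim does hold for symmetric losses. Sort the
coordinates of $u$ in decreasing order. By the greedy theorem of
Edmonds~\cite{edmonds,lovasz}, this ordering attains the maximum
in~\eqref{eq:L} for every submodular $f$. By
Proposition~\ref{pro:unique}, $g$ is symmetric, and it is non-negative, so
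one of the $p+1$ initial segments of the ordering attains the maximum
in~\eqref{eq:S}. This identifies an active affine piece of each of $\bL f$
and $\bS g$, and the sum of their gradients is a subgradient of $\BD l$.

\section{Discussion and conclusions}

The comparison of $\BD$ with slack rescaling reduces to
inequalities~\eqref{eq:first} and~\eqref{eq:second}, and the extension
property to one telescoping sum. None of the four structural theorems
of~\cite{yu16} needs a uniqueness criterion for linear programs, an
additivity property of slack rescaling, or the theory of the Lov\'asz
extension.

For general losses, the definition of $\BD$ must include a choice of
minimizer, and that choice can decide whether the surrogate dominates
slack rescaling. Efficient exact subgradients also require structure
beyond supermodularity. Neither difficulty arises for symmetric losses,
which include the four losses in the face-track experiments
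of~\cite{yu16}.

\end{document}
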